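\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Din}{D_{\mathrm{in}}}
\newcommand{\Dout}{D_{\mathrm{out}}}
\newcommand{\E}{\mathbb{E}}

\title{The Embedding Threshold for Multi-Hop Factual Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How large must token embeddings be before a transformer can compose facts without storing them in its weights? We answer this for $k$-hop queries over $R$ random bijections on $N$ entities. Ravfogel et al.\ (2026) placed the threshold near $R^k$ bits per token and suggested a smooth tradeoff below it. We show that the threshold is $R^{\lceil k/2\rceil}\log N$ and that there is no such tradeoff. At the threshold, a one-layer transformer whose weights do not depend on the facts answers every query. This refutes one of their two lower bounds. Below the threshold, for $R^k=N^{o(1)}$, the weights need $(1-o(1))(R-1)N\log_2N$ bits. We also determine the value of each chain-of-thought token. For fixed $k$ and $N\ge R^{16k}$, generating $t$ tokens moves the threshold to $\Theta(R^{\lceil k/(2t)\rceil}\log N)$. The lower bound here allows arbitrary intermediate tokens and holds at any constant accuracy.
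\end{abstract}

\section{Introduction}

A language model can keep a fact in its attention and MLP weights, which every query uses, or in the embedding of a token. Embeddings are cheap to use, but the layers see only those of the tokens in the context. This matters for a question such as ``Who employs the sister of the teacher of $x$?'', whose intermediate entities never appear. \emph{How much of a multi-hop computation can the embeddings take over, and how much does each generated token add?}

\citet{ravfogel} study this for $R$ bijections on $N$ entities, with $D$ bits per token and $W$ bits of attention and MLP weights. Without chain-of-thought (CoT), they solve $k$-hop queries either with an MLP of width $O(RN)$ or with embeddings of dimension $O(R^k\log N)$. Their lower bound (their Theorem~4.2) states that $W+RD$ is at least both of
\begin{equation}\label{eq:old}
\mathcal B_{\rm global}=(R-1)N\log\frac Ne-ND,\qquad
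\mathcal B_{\rm local}=\Big\lfloor\frac N{2R^{2k}}\Big\rfloor\big[R^k(\log N-1)-D\big].
\end{equation}
The first quantity is negative once $D\ge R\log N$, and the second never exceeds $N\log N/R^k$. They leave the range between $D\approx R$ and $D\approx R^k$ open, and suggest that $D\approx R^j$ should correspond to $W\approx N/R^j$ (their Remark~4.1).

We settle this range. The starting point is that the unembedding is also a memory. The subject can store where the first half of a query leads, and each candidate answer can store where the second half must start. The final inner product compares the two. Our lower bounds show that nothing does substantially better, with or without CoT.

\paragraph{Our contributions:}
\begin{itemize}
\item \textbf{Meeting in the middle (Theorem~\ref{thm:upper}).} With $t$ generated tokens, one layer of dimension $O(R^{\lceil k/(2t)\rceil}\log N+k)$ suffices. The case $t=1$ shows that the bound $\mathcal B_{\rm local}$ is false as stated.
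\item \textbf{A sharp bottleneck without CoT (Theorem~\ref{thm:direct}).} The leading term $(R-1)N\log N$ of $\mathcal B_{\rm global}$ persists for all $D=o(R^{\lceil k/2\rceil}\log N)$. If the unembedding does not depend on the facts, it persists for all $D=o(R^k\log N)$.
\item \textbf{A matching lower bound with CoT (Theorem~\ref{thm:cot}).} The exponent $\lceil k/(2t)\rceil$ is optimal for every $t$, whatever the intermediate tokens encode.
\end{itemize}

\section{Preliminaries and Problem Setup}

\subsection{Task Formulation}

Throughout, $N,R\ge2$ and logarithms are base $2$. An \emph{instance} is a tuple $G=(g_1,\dots,g_R)$ of permutations of $[N]$. A \emph{fact} is a pair $(x,r)\in[N]\times[R]$. Its \emph{value} is $g_r(x)$, and we view it as an edge from $x$ to $g_r(x)$. For a word $w=r_1\cdots r_j$ put $g_w=g_{r_j}\circ\dots\circ g_{r_1}$. The word $1^j$ consists of $j$ copies of the letter $1$.

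A \emph{query} is a pair $(s,w)\in[N]\times[R]^k$, and its answer is $g_w(s)$. Its \emph{path} has vertices $x_0=s$ and $x_i=g_{r_i}(x_{i-1})$, and its $i$-th fact is $f_i=(x_{i-1},r_i)$. The vocabulary has $N$ entity tokens and $R$ relation tokens. Given the prompt $s,r_1,\dots,r_k$, the model generates $t$ tokens greedily, and the last one is its answer. Thus $t=1$ means no CoT. The \emph{accuracy} on $G$ is the fraction of the $NR^k$ queries answered correctly.

\subsection{Architecture}

Our construction uses the architecture of \citet{ravfogel}. Token embeddings are added to one-hot positional encodings. A layer consists of causal softmax attention heads with summed outputs, followed by a ReLU MLP, both with residual connections. The logit of a token is the inner product of its unembedding with the last hidden state.

Our lower bounds hold in a larger class. A \emph{recall scheme} stores a shared string $\theta\in\{0,1\}^W$ and a \emph{row} of $D$ bits for each token, all of them arbitrary functions of $G$. Each row has an input part of $\Din$ bits and an output part of $\Dout$ bits, which may overlap. A fixed function computes the score of a candidate next token $y$ from
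\begin{itemize}
\item the string $\theta$,
\item the tokens in the context and the input parts of their rows, and
\item the token $y$ and the output part of its row.
\end{itemize}
The candidate of highest score is generated, with ties broken in a fixed order.

Every transformer with finite-precision parameters is a recall scheme, whatever its depth. Tied embeddings give $\Din=\Dout=D$, untied ones give $D=\Din+\Dout$, and an unembedding that does not depend on $G$ gives $\Dout=0$. We use one property of recall schemes, which is immediate by induction on the generation step.

\medskip\noindent\textbf{Restriction property.} \emph{If a set of tokens contains every token generated on a query, then maximizing over that set alone produces the same run.}

\section{Related Work}

\citet{nichani} analyze single-hop recall with random embeddings, and \citet{garcia} construct fact-storing MLPs of optimal capacity. The work closest to ours is \citet{ravfogel}. We take from it the task, the stacking of answers inside an embedding, the ReLU selector, and the view of a generated token as a memory access. Its CoT construction spends a token on every hop and has dimension $O(R\log N+k)$. It gives no lower bound with CoT.

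On the same random graphs, \citet{shirzad} show that a retriever that accepts or rejects a candidate from the query and the candidate's embedding alone needs $\Omega(N)$ bits per node when $R^k=\Theta(N/\log N)$. This resembles our case $W=\Din=0$. \citet{johnston} measure the capacity used by two-hop recall in trained models. \citet{yao} prove a depth lower bound under an assumption on the attention pattern.

Our tools have well-known ancestors. Matching a forward label against a backward label is the idea of 2-hop labelings \citep{cohen}. Keeping a random part of a memory is cell sampling \citep{siegel,ptw,larsen}, and \citet{wang} extend cell-probe techniques to nondeterministic probes. Compressing a permutation by omitting values that an algorithm can recompute follows \citet{gennaro}. We also use spread set families \citep{alweiss} with a second moment estimate \citep[cf.][]{mossel}, and the fact that small subgraphs of sparse random graphs are close to forests \citep[cf.][]{arora}.

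Cell sampling usually relies on every large set of answers having high entropy. That fails here, because $R^k$ paths can be supported on $O(R^{\lceil k/2\rceil})$ facts. The main work in our proofs is to show that the queries surviving the sampling reveal many \emph{different} facts.

\section{Multi-Hop Recall with Learned Embeddings and Unembeddings}\label{sec:results}

\subsection{Warm-Up: Meeting in the Middle}

Fix an injective code $\chi:[N]\to\{\pm1\}^{\lceil\log N\rceil}$ and split a word as $w=uv$. Then
\begin{equation}\label{eq:mitm}
g_w(s)=\arg\max_{y\in[N]}\ \big\langle\chi(g_u(s)),\ \chi(g_v^{-1}(y))\big\rangle .
\end{equation}
The first vector can be stored with $s$ and the second with $y$. Each generated token therefore covers twice as many hops as one embedding does.

\begin{theorem}\label{thm:upper}
Let $1\le t\le k$ and $h=\lceil k/(2t)\rceil$. For every instance, a one-layer transformer with tied embeddings answers all $k$-hop queries with $t$ generated tokens. It has dimension $d=O(R^h\log N+k)$, $2h+1$ heads, and an MLP with two hidden layers of width $O(d)$. The embedding entries lie in $\{0,\pm1\}$. All other parameters are integers of magnitude $O(k)$ that do not depend on the instance.
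\end{theorem}

Appendix~\ref{app:upper} gives the proof. Attention fetches the current entity and the next two pieces $u,v$ of the query. The MLP selects the code of the midpoint and moves it to the coordinates where each candidate $y$ keeps $\chi(g_v^{-1}(y))$.

\begin{remark}\label{rem:false}
Fix $k\ge2$ and a large enough $R$, take $t=1$, and let $N\to\infty$. Theorem~\ref{thm:upper} gives $D\le\frac12R^k\log N$ and $W=O(\log^2N)$. The bound $\mathcal B_{\rm local}$ in \eqref{eq:old} would require $W=\Omega(N\log N)$, so it is false. Its proof counts only the rows of the query subjects and the relations, whereas the argmax also reads the rows of the candidate answers. This does not affect $\mathcal B_{\rm global}$.
\end{remark}

\subsection{The Information Bottleneck without Chain-of-Thought}

\begin{theorem}\label{thm:direct}
For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $a,b\ge0$ be integers with $a+b\le k-1$ and $R^{\max(a,b)}\le N/(C\log^2N)$. If a recall scheme with $t=1$ has accuracy $1$ on at least half of all instances, then
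\[
W\ \ge\ (1-\varepsilon)(R-1)N\log\frac N{R^b}\ -\ CN\Big(\frac{\Din}{R^a}+\frac{\Dout}{R^b}\Big)\ -\ RD .
\]
\end{theorem}

The constant $C$ does not depend on $N$, $R$ or $k$. Write $m=\lceil k/2\rceil$. As $N\to\infty$, the theorem has three consequences.
\begin{enumerate}
\item \textbf{Learned unembedding.} Take $a=b=m-1$. If $R^m=N^{o(1)}$ and $D=o(R^m\log N)$, then
\begin{equation}\label{eq:sharp}
W\ge(1-o(1))(R-1)N\log N .
\end{equation}
\item \textbf{Long queries.} If $R^m\le N^{1-\gamma}$ for a fixed $\gamma>0$, the same choice gives $W=\Omega(RN\log N)$ whenever $D\le c_\gamma R^m\log N$. This covers every $k$ with $R^{2k}\le N/2$, which is the range of $\mathcal B_{\rm local}$, and exceeds that quantity by a factor $\Omega(R^{k+1})$.
\item \textbf{Fixed unembedding.} Take $a=k-1$ and $b=0$. If $\Dout=0$, $R^k\le N/\log^3N$ and $D=o(R^k\log N)$, then \eqref{eq:sharp} holds again. In this restricted model the dimension $R^k\log N$ of \citet{ravfogel} is optimal at constant precision.
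\end{enumerate}

So $W$ does not decay like $N/R^j$ in either model. It stays at full size until $D$ reaches the threshold, where the weights no longer need to depend on the instance.

The constant in \eqref{eq:sharp} is optimal for recall schemes, already at $D=\lceil\log N\rceil$. Rename the entities so that $g_1$ cyclically shifts consecutive intervals, and let each row hold the new name of its entity. Then $g_1$ takes $N$ bits, and $W=(R-1)N\lceil\log N\rceil+N$ suffices.

The proof is in Appendix~\ref{app:direct}. We keep the rows of about $N/R^a$ subjects and $N/R^b$ candidates. Almost every fact lies on a path from a kept subject to a kept candidate. By the restriction property, the kept rows and $\theta$ answer the corresponding query, and the answer reveals the value of the fact. The kept rows are too few to hold this information, so $\theta$ must hold it.

\subsection{The Information Bottleneck with Chain-of-Thought}

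A chain of thought need not list entities on the query path. A generated token could be an address, a hash, or a pointer to a row that mixes distant facts. None of these improves the exponent in Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:cot}
For every $\alpha\in(0,1]$ there is an $N_0$ with the following property. Let $k,t\ge1$, $h=\lceil k/(2t)\rceil$ and $N\ge\max(N_0,R^{16k})$. If a recall scheme generating $t$ tokens has accuracy at least $\alpha$ on at least half of all instances, then
\[
W\ \ge\ \frac{\alpha\,RN\log N}{24k^2}\ -\ \frac{50\,kt\,N\,(D+\log N)}{R^{h-1}} .
\]
\end{theorem}

Hence either $W\ge\alpha RN\log N/(48k^2)$ or $D+\log N\ge\alpha R^h\log N/(2400k^3t)$. For example, fix $k$, $j$ and $\alpha$, let $R$ be large, and allow $D=O(R^j\log N)$ and $W=o(RN\log N)$. Then exactly $\lceil k/(2j)\rceil$ generated tokens are necessary and sufficient. At the embedding size of the CoT construction of \citet{ravfogel}, this number is $\lceil k/2\rceil$. Table~\ref{tab} collects the thresholds.

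\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Mode}&\textbf{Earlier construction}&\textbf{Threshold proved here}\\
\midrule
No CoT, fixed unembedding&$O(R^k\log N)$&$\Theta(R^k\log N)$\\
No CoT, learned unembedding&$O(R^k\log N)$&$\Theta(R^{\lceil k/2\rceil}\log N)$\\
$t$ generated tokens&$O(R\log N)$, one token per hop&$\Theta(R^{\lceil k/(2t)\rceil}\log N)$\\
\bottomrule
\end{tabular}
\caption{The least $D\ge\log N$ that permits $W=o(RN\log N)$, for fixed $k$ and $N\ge R^{16k}$.}\label{tab}
\end{table}

The proof is in Appendix~\ref{app:cot}. Its main step gives each token a location on the query path, although the token need not lie on that path. The queries that use a typical token span a small subgraph, which is nearly a forest. Once this forest is rooted, a path climbs to a peak and then descends, and the peak is the location. Each of the $t-1$ intermediate tokens accounts for $2(h-1)$ hops, and the subject and the answer account for $h-1$ each. Since $2t(h-1)<k$, some hop is left over. The queries passing through a given fact at that hop use such varied sets of tokens that a sample of rate about $R^{-(h-1)}$ is likely to contain one of these sets.

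\section{Discussion}

For fixed $k$, the embedding size needed for multi-hop recall is now determined up to a constant factor for every length of chain of thought. A generated token gives two accesses to the embedding table, one when it is selected and one when it is read back. Each access is worth about $\log_R(D/\log N)$ hops. The subject is only read and the answer is only selected, so $t$ generated tokens give $2t$ accesses.

\paragraph{Limitations.} The lower bounds count bits, so they constrain the dimension only at bounded precision. For growing $k$, Theorem~\ref{thm:cot} loses a factor $O(k^3t)$ in $D$ and $O(k^2)$ in $W$, and we have not optimized the exponent $16$. The constant in \eqref{eq:sharp} is shown to be optimal for recall schemes, and we do not claim that a transformer attains it. We do not study whether training finds the construction of Theorem~\ref{thm:upper}.

\appendix
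\section{Proofs from Section~\ref{sec:results}}

Both lower bounds rest on the next two lemmas.

\begin{lemma}[Compression]\label{lem:compress}
Let $\mathcal G$ contain at least a quarter of all instances, and let $n=\beta RN$ be a positive integer. Suppose that one decoder recovers each $G\in\mathcal G$ from the following data, which may depend on $G$:
\begin{itemize}
\item a message from a fixed set of size at most $2^\Lambda$;
\item a set of $n$ facts, called \emph{hidden}, and the values of all other facts, called \emph{visible};
\item for each hidden fact, a hint from a fixed set of size at most $K$.
\end{itemize}
Then $\Lambda\ge n\log\big(\beta^2N/(e^2K)\big)-2$.
\end{lemma}

\begin{proof}
There are $\binom{RN}n\le(e/\beta)^n$ hidden sets. If $n_r$ hidden facts have relation $r$, the visible values can be chosen in $\prod_rN!/n_r!$ ways. By convexity of $x\ln x$,
\[
\prod_rn_r!\ge\prod_r(n_r/e)^{n_r}\ge\big(n/(eR)\big)^n=(\beta N/e)^n .
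\]
Hence $\frac14(N!)^R\le|\mathcal G|\le2^\Lambda(N!)^R\big(e^2K/(\beta^2N)\big)^n$.
\end{proof}

A decoder can follow a visible fact in either direction, because a fact is determined by its relation and its value.

\begin{lemma}[Collisions]\label{lem:collide}
Let $G$ be uniformly random, let $x\in[N]$, and let $u\ne u'$ be words of length at most $L$. Each of the events $g_u(x)=g_{u'}(x)$ and $g_u^{-1}(x)=g_{u'}^{-1}(x)$ has probability at most $8L^2/N$.
\end{lemma}

\begin{proof}
We may assume $N\ge4L$. Walk from $x$ along $u$ and then from $x$ along $u'$, exposing values when they are first needed. There are at most $2L$ exposures. Each is uniform over at least $N/2$ entities, so it hits an already visited entity with probability at most $4L/N$. If this never happens, distinct prefixes of the two words reach distinct entities. The second claim follows from the first, applied to the inverse permutations and the reversed words.
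\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Cut the positions $1,\dots,k$ into $2t$ consecutive intervals of length at most $h$, some possibly empty. This splits each query word as $u_1v_1\cdots u_tv_t$. The model will generate $y_j=g_{u_jv_j}(y_{j-1})$ for $j=1,\dots,t$, where $y_0=s$. Positions are numbered from $0$, so $y_j$ is predicted at position $k+j-1$.

Let $\mathcal U$ be the set of words of length at most $h$, so $|\mathcal U|\le2R^h$. For $u\in\mathcal U$ and $i\in[h]$, let $u[i]$ be the $i$-th letter of $u$, or the blank symbol $0$ if $i>|u|$.

\paragraph{Embeddings.} We use the following blocks of coordinates:
\begin{itemize}
\item $F_u$, $F'_u$ and $B_u$ for each $u\in\mathcal U$, each of size $\lceil\log N\rceil$;
\item $L_0,\dots,L_{2h}$, each indexed by $\{0,\dots,R\}$;
\item $k+t$ coordinates for the one-hot position.
\end{itemize}
Thus $d\le6R^h\lceil\log N\rceil+(2h+1)(R+1)+k+t=O(R^h\log N+k)$. The embedding of an entity $x$ has $F_u=\chi(g_u(x))$ and $B_u=\chi(g_u^{-1}(x))$ for all $u$, and the indicator of the blank in $L_0$. The embedding of a relation $r$ has the indicator of $r$ in $L_0$. All other entries are zero.

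\paragraph{Attention.} Let $\delta=1/(16h)$ and $\tau=\lceil\ln((k+t)/\delta)\rceil$. Using only the positional coordinates, a head can give score $\tau$ to one prescribed target position and score $0$ to the others. It then puts weight at least $1-\delta$ on the target. At position $k+j-1$ the heads act as follows.
\begin{itemize}
\item Head $0$ targets $y_{j-1}$, which is at position $0$ if $j=1$ and at the current position otherwise. It copies each $F_u$ to $F'_u$.
\item For $i\in[h]$, head $i$ targets the $i$-th letter of $u_j$ and copies $L_0$ to $L_i$. Head $h+i$ targets the $i$-th letter of $v_j$ and copies $L_0$ to $L_{h+i}$. If the letter does not exist, the head targets position $0$ and so copies a blank.
\end{itemize}
Afterwards $F'_u$ has the signs of $\chi(g_u(y_{j-1}))$, and its entries have magnitude in $[7/8,1]$.

\paragraph{MLP.} For $u,v\in\mathcal U$ define the affine functions
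\[
\Gamma_u=\sum_{i=1}^h\big(1-(L_i)_{u[i]}\big),\qquad
\Gamma'_v=\sum_{i=1}^h\big(1-(L_{h+i})_{v[i]}\big).
\]
Both $\Gamma_{u_j}$ and $\Gamma'_{v_j}$ lie in $[0,1/16]$, and all the others are at least $1-\delta\ge1/2$. Let $\psi(z,\Gamma)=[z-2\Gamma]_+-[-z-2\Gamma]_+$, applied to each coordinate of $z$. On $[-1,1]$ this map is zero if $\Gamma\ge1/2$, and it moves $z$ toward zero by at most $1/8$ if $0\le\Gamma\le1/16$.

The first hidden layer computes $z=\sum_u\psi(F'_u,\Gamma_u)$. The second computes $\psi(z,\Gamma'_v)$ for every $v$. Both layers also carry the MLP input $X$ as $[X]_+-[-X]_+$, so their width is $O(d)$. The output layer writes $\psi(z,\Gamma'_v)$ to $B_v$ and subtracts $X$, which cancels the residual connection.

\paragraph{Decoding.} The final state vanishes outside $B_{v_j}$. There it is a vector $z'$ with the signs of $\chi(g_{u_j}(y_{j-1}))$ and entries of magnitude at least $5/8$. Relation tokens have logit $0$. An entity $y$ has logit $\langle z',\chi(g_{v_j}^{-1}(y))\rangle\le\|z'\|_1$, with equality exactly when $g_{v_j}^{-1}(y)=g_{u_j}(y_{j-1})$. So $y_j$ is the unique maximizer. \qed

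\subsection{Proof of Theorem~\ref{thm:direct}}\label{app:direct}

We leave $g_1$ visible and hide almost all other facts.

\paragraph{Part I: Parameters.} Put $\delta=\varepsilon/36$ and
\[
\varphi(\mu,\ell)=\big(1-(1-e^{-\mu/2})^2\big)^{\ell/2}.
\]
Choose $\mu_0>0$ with $\varphi(\mu_0,1)\le\delta$ and a positive integer $\ell_0$ with $\varphi(\delta,\ell_0)\le\delta$. Set $(\mu,\ell)=(\mu_0,1)$ if $R\ge1+\mu_0/\delta$, and $(\mu,\ell)=(\delta,\ell_0)$ otherwise. In both cases
\begin{equation}\label{eq:param}
\varphi(\mu,\ell)\le\delta,\qquad\mu\le\delta(R-1),
\end{equation}
and $\mu$, $\ell$ and $R^{\ell-1}$ are bounded in terms of $\varepsilon$ alone. We will apply Lemma~\ref{lem:compress} with
\begin{equation}\label{eq:goal}
n\ge\Big(1-\frac\varepsilon2\Big)(R-1)N,\qquad K=\ell R^b,\qquad
\Lambda=W+RD+2N+C_1N\Big(\frac{\Din}{R^a}+\frac{\Dout}{R^b}\Big),
\end{equation}
where $C_1=\max(1,3\mu)R^{\ell-1}$. Then $\beta\ge1/4$. Since $N/R^b\ge C$, for large $C$ the lemma gives
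\[
\Lambda-2N\ge\Big(1-\frac\varepsilon2\Big)(R-1)N\log\frac N{16e^2\ell R^b}-2N-2\ge(1-\varepsilon)(R-1)N\log\frac N{R^b},
\]
which proves the theorem. It remains to achieve \eqref{eq:goal}.

Suppose first that $a+b<\ell-1$. Then $R^a,R^b\le C_1$, so the message can contain $\theta$, the relation rows, and both parts of every entity row. Hide all facts $(x,r)$ with $r\ne1$. The answer to the query $(x,r1^{k-1})$ and the visible permutation $g_1$ determine $g_r(x)$, as required.

From now on $a+b\ge\ell-1$. Choose integers $0\le a'\le a$ and $0\le b'\le b$ with $a'+b'=a+b-(\ell-1)$, and put $k_0=k-a'-b'-\ell\ge0$. We use only the words
\begin{equation}\label{eq:word}
1^{k_0}\,u\,1^i\,r\,1^{\ell-1-i}\,v,\qquad u\in[R]^{a'},\quad v\in[R]^{b'},\quad0\le i<\ell .
\end{equation}

\paragraph{Part II: Typical instances.} For an entity $x$, list the $\ell R^{a'}$ points $g_{u1^i}^{-1}(x)$, indexed by $(i,u)$. Call an entry \emph{private} if it occurs only once in the list. Call $x$ \emph{left-typical} if at least $7/8$ of the entries are private. Define \emph{right-typical} entities $y$ in the same way, from the list of points $g_{1^{\ell-1-i}v}(y)$ indexed by $(i,v)$.

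The words in each list are distinct, and $a'\le\log N$. By Lemma~\ref{lem:collide} and Markov's inequality, a given entity fails to be left-typical with probability at most
\[
\frac{64\,\ell R^{a'}(a'+\ell)^2}N\le\frac{64\,\ell(\ell+1)^2}C\le\frac\delta8
\]
for large $C$. The same bound holds on the right. So with probability at least $3/4$, the total number of failures of the two kinds is at most $\delta N$. Let $\mathcal G$ consist of the instances that have this property and on which the scheme has accuracy $1$. It contains at least a quarter of all instances. Fix $G\in\mathcal G$.

\paragraph{Part III: Sampling.} Form $A,B\subseteq[N]$ by including each entity independently, with probabilities $\min(1,\mu/R^{a'})$ and $\min(1,\mu/R^{b'})$ respectively. Call a fact $(x,r)$ \emph{covered} if for some $i,u,v$,
\begin{equation}\label{eq:cover}
g_{u1^i}^{-1}(x)\in A\qquad\text{and}\qquad g_{1^{\ell-1-i}v}(g_r(x))\in B .
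\end{equation}
Among the facts with $r\ne1$, all but at most $\delta(R-1)N$ have $x$ left-typical and $g_r(x)$ right-typical. Consider such a fact. In each of its two lists, at most $\ell/4$ values of $i$ have more than half of their entries non-private. So at least $\ell/2$ values of $i$ have at least $R^{a'}/2$ private entries on the left and at least $R^{b'}/2$ on the right.

For each such $i$, the event that $A$ meets the former and $B$ meets the latter has probability at least $(1-e^{-\mu/2})^2$. These events are independent, because the private entries of a list are distinct. The fact is therefore uncovered with probability at most $\varphi(\mu,\ell)\le\delta$.

Let $Y$ count the uncovered facts with $r\ne1$. Each of the ratios
\[
\frac Y{2\delta(R-1)N},\qquad\frac{|A|R^{a'}}{\mu N},\qquad\frac{|B|R^{b'}}{\mu N}
\]
has expectation at most $1$. Fix $A$ and $B$ for which their sum is at most $3$.

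Call a fact \emph{auxiliary} if it lies on a path of length $a'$ starting in $A$, or on a path of length $b'$ ending in $B$. By \eqref{eq:param}, the number of auxiliary facts is at most
\[
2R^{a'}|A|+2R^{b'}|B|\le12\mu N\le12\delta(R-1)N .
\]
Also $Y\le6\delta(R-1)N$. Since $18\delta=\varepsilon/2$, there are at least $n=\lceil(1-\varepsilon/2)(R-1)N\rceil$ covered, non-auxiliary facts with $r\ne1$. Hide $n$ of them.

\paragraph{Part IV: Decoding.} The message consists of $\theta$, the relation rows, the sets $A$ and $B$, the input parts of the rows of $g_1^{-k_0}(A)$, and the output parts of the rows of $B$. The two sets take $2N$ bits. As $a-a'$ and $b-b'$ are at most $\ell-1$, the message fits in $\Lambda$ bits. The hint for a hidden fact $(x,r)$ is a pair $(i,v)$ for which \eqref{eq:cover} holds with some $u$.

Using $g_1$ and the auxiliary facts, the decoder finds $z\in A$ and $u$ with $g_{u1^i}(z)=x$. It runs the scheme on the subject $g_1^{-k_0}(z)$ and the word \eqref{eq:word}, maximizing over $B$ only. The true answer $y=g_{1^{\ell-1-i}v}(g_r(x))$ lies in $B$, so the restriction property shows that this run returns $y$. The decoder walks back from $y$ along $v$ using auxiliary facts, and then along $1^{\ell-1-i}$. It arrives at $g_r(x)$. This recovers $G$ and establishes \eqref{eq:goal}. \qed

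\subsection{Proof of Theorem~\ref{thm:cot}}\label{app:cot}

A \emph{pointer map} is a partial function $\pi$ that sends a vertex to an edge incident to it. Consider a path with distinct vertices $x_0,\dots,x_k$ and edges $f_1,\dots,f_k$. We say that $\pi$ has \emph{peak} $z\in\{0,\dots,k\}$ on this path if
\[
\pi(x_{i-1})=f_i\ \text{ for all }i\le z,\qquad\pi(x_i)=f_i\ \text{ for all }i>z .
\]
In that case, following $\pi$ from any vertex of the path traces the path as far as $x_z$.

\begin{lemma}[Peaks]\label{lem:peak}
Let $H$ be a loopless multigraph in which every vertex set $X$ spans at most $(1+1/k)|X|$ edges. There are $k+1$ pointer maps such that, on every path with $k$ edges and distinct vertices, at least one of them has a peak.
\end{lemma}

\begin{proof}
Take $k$ copies of each edge and $k+1$ copies of each vertex. By the hypothesis and Hall's theorem, all edge copies can be matched to distinct copies of their endpoints. Merging the copies gives a bipartite multigraph between the edges and the vertices of $H$. In it, each edge of $H$ has degree $k$ and each vertex has degree at most $k+1$.

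K\H{o}nig's theorem says that a bipartite multigraph of maximum degree at most $k+1$ splits into $k+1$ matchings. Each matching is a pointer map, and each edge of $H$ is missed by exactly one of them. So for any path with $k$ edges, some map misses none of its edges. In that map each $f_i$ is picked by $x_{i-1}$ or by $x_i$. If $x_i$ picks $f_i$, then $f_{i+1}$ must be picked by $x_{i+1}$, and so on to the end of the path. Hence the map has a peak.
\end{proof}

Let $i\in[k]$. A peak $z\le i-1$ is \emph{left} of $i$, at distance $i-1-z$. A peak $z\ge i$ is \emph{right} of $i$, at distance $z-i$. Given a multiset of peaks and an integer $b\ge0$, call $i$ \emph{balanced} if, for every $j\ge1$ and on each side of $i$, fewer than $j$ peaks are at distance less than $jb$.

\begin{lemma}[A balanced position]\label{lem:balanced}
Suppose that at most $t$ peaks are smaller than $k$, at most $t$ peaks are larger than $0$, and $2tb<k$. Then some $i\in[k]$ is balanced.
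\end{lemma}

\begin{proof}
We use the covering argument of the one-sided maximal inequality. If $i$ fails on the left for some $j$, then the integer interval $(i-jb,i]$ contains $z+1$ for at least $j$ peaks $z<k$. Take this interval for the largest failing $i$, then for the largest failing position below that interval, and so on. The intervals obtained are disjoint and cover all positions that fail on the left. Each has length at most $b$ times the number of points $z+1$ in it, so their total length is at most $tb$. By symmetry, at most $tb$ positions fail on the right.
\end{proof}

We now prove the theorem. Put $b=h-1$, so that $2tb<k$. We use $k\le\log N$ and $N\ge N_0(\alpha)$ to absorb lower-order terms.

\paragraph{Part I: Typical instances.} Call $G$ \emph{sparse} if every set $X$ of at most $R^{3k}$ entities spans at most $(1+1/k)|X|$ facts. Let $|X|=\nu\le R^{3k}$ and $j=\lfloor(1+1/k)\nu\rfloor+1$. In a random instance, $j$ given facts all have values in $X$ with probability at most $(\nu/N)^j$. So some set of size $\nu$ violates sparsity with probability at most
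\[
\binom N\nu\binom{\nu R}j\Big(\frac\nu N\Big)^j
\le\Big(\frac{eN}\nu\Big)^\nu\Big(\frac{eR\nu}N\Big)^{(1+1/k)\nu}
\le\Big[e^3R^2\Big(\frac\nu N\Big)^{1/k}\Big]^\nu
\le(e^3R^{-11})^\nu\le100^{-\nu}.
\]
Summing over $\nu$, we see that $G$ is sparse with probability at least $7/8$.

Call a query \emph{regular} if the points $g_u(x_0)$ with $|u|\le k$ are distinct, and the points $g_u^{-1}(x_k)$ with $|u|\le k$ are distinct. The path of a regular query has distinct vertices. For every $G$, both $x_0$ and $x_k$ are uniform when the query is uniform. There are at most $2R^k$ words of length at most $k$, so by Lemma~\ref{lem:collide} the expected fraction of irregular queries is at most $32k^2R^{2k}/N\le\alpha/16$. With probability at least $7/8$, this fraction is at most $\alpha/2$.

Let $\mathcal G$ consist of the instances that have both properties and on which the accuracy is at least $\alpha$. It contains at least a quarter of all instances. Fix $G\in\mathcal G$. Call a query \emph{good} if it is regular and answered correctly. There are at least $\alpha NR^k/2$ good queries.

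\paragraph{Part II: Locating the tokens.} A query \emph{uses} its subject and all entities generated on it, so it uses at most $t+1$ entities. An entity is \emph{popular} if more than $R^{2k}$ queries use it. There are at most $(t+1)N/R^k$ popular entities. Let $T(q)$ be the set of unpopular entities used by the query $q$.

We give each unpopular entity $c$ a list of at most $k+3$ pointer maps. The paths of the good queries that use $c$ form a loopless multigraph on at most $(k+1)R^{2k}\le R^{3k}$ vertices. By sparsity, Lemma~\ref{lem:peak} applies to it and supplies $k+1$ maps. We add up to two more, which are well defined by regularity.
\begin{itemize}
\item If $c$ is the subject of a good query, we add the map $g_{ur}(c)\mapsto(g_u(c),r)$, for $|u|<k$ and $r\in[R]$. It has peak $0$ on every good query with subject $c$.
\item If $c$ is the answer of a good query, we add the map $g_{ru}^{-1}(c)\mapsto(g_{ru}^{-1}(c),r)$, for $|u|<k$ and $r\in[R]$. It has peak $k$ on every good query with answer $c$.
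\end{itemize}

For each good $q$ and each $c\in T(q)$, select a map from the list of $c$ that has a peak on the path of $q$. Select peak $0$ if $c=x_0$, and peak $k$ if $c=x_k$. The last generated token is $x_k$, so $T(q)$ has at most $t-1$ other elements. By Lemma~\ref{lem:balanced}, some position is balanced for the peaks of $T(q)$.

Fix a position $i$ that is balanced for at least a $1/k$ fraction of the good queries. For a fact $f$, let $Q_f$ be the set of good queries for which $i$ is balanced and $f_i=f$. A query in $Q_f$ is determined by its $k-1$ letters other than $r_i$, since the relations are bijections. Therefore $\gamma_f=|Q_f|/R^{k-1}$ satisfies
\begin{equation}\label{eq:gamma}
\gamma_f\le1,\qquad\sum_f\gamma_f\ge\frac{\alpha RN}{2k}.
\end{equation}

\paragraph{Part III: The token sets are spread.} We claim that for every fact $f$ and every $U\subseteq[N]$,
\begin{equation}\label{eq:spread}
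\big|\{q\in Q_f:U\subseteq T(q)\}\big|\le\big(10kR^{-b}\big)^{|U|}R^{k-1}.
\end{equation}
Given such a query $q$, mark each $c\in U$ with the side of $i$ on which its peak lies. On each nonempty side, choose one element of $U$ whose peak is farthest from $i$, and add to its mark the index of its selected map. There are at most $2+2(k+3)\le10k$ possible marks for each element.

Suppose that $j$ elements are marked left and $j'$ are marked right. If $j\ge1$, then the farthest left peak is at distance at least $jb$, because $i$ is balanced. Following the indicated map for $jb$ steps from $x_{i-1}$ then reveals $f_{i-1},\dots,f_{i-jb}$. In the same way, if $j'\ge1$, following the indicated map on the right from $x_i$ reveals $f_{i+1},\dots,f_{i+j'b}$.

The vertices $x_{i-1}$ and $x_i$ are the endpoints of $f$, and the lists of maps do not depend on $q$. So the marks determine the positions and values of $|U|b$ of the $k-1$ free letters of $q$. At most $R^{k-1-|U|b}$ queries share any one marking, which proves \eqref{eq:spread}.

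\paragraph{Part IV: Sampling.} Let $S_0$ contain each entity independently with probability $p=\min\big(1,10k(t+1)R^{-b}\big)$. A \emph{witness} for $f$ is a query $q\in Q_f$ with $T(q)\subseteq S_0$. We claim that $f$ has a witness with probability at least $\gamma_f/e$. This is clear if $p=1$ or if $Q_f$ is empty. Otherwise put
\[
Z=\sum_{q\in Q_f}p^{-|T(q)|}\,\mathbf 1[T(q)\subseteq S_0],
\]
so that $\E Z=|Q_f|$. By \eqref{eq:spread},
\[
\E Z^2=\sum_{q,q'\in Q_f}p^{-|T(q)\cap T(q')|}
\le\sum_{q\in Q_f}\ \sum_{U\subseteq T(q)}\frac{R^{k-1}}{(t+1)^{|U|}}
\le e\,|Q_f|\,R^{k-1}.
\]
The claim follows from $\Pr[Z>0]\ge(\E Z)^2/\E Z^2$.

By \eqref{eq:gamma}, the expected number of facts with a witness is at least $\alpha RN/(2ek)$, and this number never exceeds $RN$. By Chebyshev's inequality, $\Pr[|S_0|>2pN]\le1/(pN)\le N^{-15/16}$. As $2e<6$, we can fix $S_0$ of size at most $2pN$ for which at least $\alpha RN/(6k)$ facts have a witness. Let $S$ be $S_0$ together with the popular entities. Then
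\[
|S|\le\sigma:=42\,kt\,N/R^b .
\]

Choose one witness for each fact that has one. Join two of these facts if one of them lies on the path of the witness of the other. Any $\nu$ of them span at most $(k-1)\nu$ such pairs, so every subgraph has a vertex of degree at most $2k-2$. Greedy selection gives an independent set containing at least a $1/(2k)$ fraction of them. Hide $n=\lceil\alpha RN/(12k^2)\rceil$ facts from this set. The witness of a hidden fact passes through that fact once, and all its other facts are visible.

\paragraph{Part V: Decoding.} The message consists of $\theta$, the relation rows, and the list of entities in $S$ with their rows. There are at most $(N2^D+1)^\sigma$ such lists, so we may take
\[
\Lambda=W+RD+\sigma(D+\log N+1).
\]
The hint for a hidden fact $(x,r)$ is the position $i$ and the word $w$ of its witness. Thus $K=kR^k\le N^{1/8}$.

The decoder walks back from $x$ along the first $i-1$ letters of $w$ and finds the subject of the witness, which lies in $S$. It runs the scheme on the witness, maximizing over $S$ and the relation tokens. Every entity that the witness uses lies in $S$, so by the restriction property the run ends with the correct answer $x_k$. Walking back from $x_k$ along the last $k-i$ letters gives $g_r(x)$. This recovers $G$.

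Since $\beta\ge\alpha/(12k^2)$, we have $\beta^2N/(e^2K)\ge\sqrt N$ for $N\ge N_0$. Lemma~\ref{lem:compress} gives
\[
W\ge\frac{\alpha RN\log N}{24k^2}-2-RD-\sigma(D+\log N+1).
\]
Finally, $R\le N/R^b$ and $\log N\ge16$, so the subtracted terms total at most $50ktN(D+\log N)/R^b$. \qed

\end{document}
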